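\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\I}[1]{\mathbb I_{[#1]}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\eop}{\hfill$\square$}

\title{\LARGE \bf A short regret proof for data-driven online convex
optimization in control of dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Nonhoff and M\"uller for
data-driven online control of unknown linear time-invariant systems. Apart
from two gradient steps, their closed loop is linear. It is therefore enough
to examine it in the case where the gradient iterates stand still, and in this
case the controller keeps its previous plan. The regret bound then follows
from three scalar inequalities. The algorithm, the assumptions, and the range
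of step sizes are unchanged. The same inequalities also bound the regret by
the squared path length when the cost functions are not Lipschitz continuous.
\end{abstract}

\section{INTRODUCTION}

In online convex optimization (OCO), each decision is made before the cost
function that judges it becomes known. For strongly convex and smooth costs,
the dynamic regret of online gradient descent is at most linear in the path
length of the minimizers, as one sees by summing a contraction inequality
\cite{Mokhtari}. Bounds of this kind are harder to obtain when the decisions
drive a dynamical system; see \cite{NM20,Li} for systems with a known model.
Nonhoff and M\"uller \cite{NM21} proved one for an unknown, possibly unstable
linear system under output feedback, replacing the model by recorded data via
the fundamental lemma \cite{Willems}. Their proof treats the input regret, the
predicted regret, and the prediction error separately, in a chain of eleven
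summed estimates \cite[(17)--(20), (23)--(29)]{NM21}. Later results concern
other algorithms. The journal version \cite{NM22} uses a single projected
gradient step and covers economic costs and measurement noise for stable or
prestabilized systems. In \cite{NAM}, gradient descent supplies a reference to
a known, prestabilized system, and the analysis unrolls the stable error
dynamics.

In this work, we prove the theorem of \cite{NM21} by a different route. Once
the two gradient steps are deleted, the solutions of the closed-loop equations
form a vector space. To bound one linear quantity on this space by a multiple
of another, it suffices to check that the first vanishes whenever the second
does. Hence, we only need to know what the controller does when the gradient
iterates do not move, and then it makes no correction at all. Separating an
algorithm into a linear part and a gradient is familiar from the analysis by
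integral quadratic constraints \cite{Lessard,Jakob}, although we need none of
that machinery. Comparing a prediction with the preceding plan is standard in
model predictive control \cite{Rawlings} and also occurs in
\cite[(21)]{NM21}.

Our contribution is this reduction to constant iterates, which shortens the
analysis in three ways. First, the corrections computed by the controller and
the steady-state inputs are never estimated. Second, the applied inputs are
never expanded in terms of earlier corrections, and the prediction error does
not appear. Third, inputs and outputs are handled by a single inequality. The
analysis rests on the same two outside results as \cite{NM21}, namely the
fundamental lemma and the contraction property of gradient descent.

Sections~\ref{sec:setting} and~\ref{sec:alg} recall the problem and the
algorithm of \cite{NM21}. Section~\ref{sec:regret} contains the key lemma and
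the regret bound, and Section~\ref{sec:concl} offers concluding remarks. The
proofs are collected in the Appendix.

\textit{Notation:} The set $\I{a,b}$ consists of the integers from $a$ to $b$.
We write $\norm{\cdot}$ for the Euclidean norm, $\dagger$ for the
Moore--Penrose inverse, $\otimes$ for the Kronecker product, and $\col$ for
vertical stacking. The symbols $I_k$, $1_k$, and $0_k$ stand for the identity
matrix and the vectors of ones and zeros of size $k$. For a sequence
$w=\{w_k\}_{k=0}^{N-1}$, we set $w_{[a,b]}=\col(w_a,\dots,w_b)$ and
\[
H_L(w)=\begin{bmatrix}w_{[0,L-1]}&w_{[1,L]}&\cdots&w_{[N-L,N-1]}\end{bmatrix}.
\]
A superscript $a$ or $a{:}b$ on a Hankel matrix selects block rows, counted
from one. The operator $\sigma$ deletes the first block of a stacked vector.

\section{SETTING}\label{sec:setting}

The plant is the linear time-invariant system
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \label{eq:sys}
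\end{equation}
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. It is controllable and
observable, and its order is at most $n\ge1$. The controller knows $n$ and one
recorded trajectory $\{u^d_k,y^d_k\}_{k=0}^{N-1}$, but neither the matrices
nor the state. Here, a \emph{trajectory} is an input-output sequence generated
by \eqref{eq:sys} from some initial state. We use observability in the
following form.
\begin{itemize}
\item[(O)] Two trajectories on the same time interval coincide if they have
the same inputs and the same first $n$ outputs.
\end{itemize}
Performance is compared with a solution $(u^*,y^*)$ of
\begin{equation}
\min_{u}\ \sum_{t=0}^T L_t(u_t,y_t)\quad\text{s.t. }\eqref{eq:sys},
\label{eq:ocp}
\end{equation}
whereas the controller learns $L_t$ only after it has applied $u_t$.

\head{Definition 1} A sequence $u$ in $\mathbb R^m$ is called persistently
exciting of order $L$ when $H_L(u)$ has full row rank.

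\smallskip
This property passes to all lower orders. It is the hypothesis of the
fundamental lemma.

\head{Theorem 1} (\cite{Willems}; see also \cite[Theorem 3]{Berberich}) If
$u^d$ is persistently exciting of order $L+n$, then the range of
$\col(H_L(u^d),H_L(y^d))$ is exactly the set of trajectories $\col(u,y)$ of
length $L$.

\head{Definition 2} A pair $(u,y)$ is an equilibrium if repeating it $n+1$
times gives a trajectory.

\smallskip
The equilibria form a linear subspace of $\mathbb R^{m+p}$. Assumptions 1--5
below are those of \cite{NM21}. We take the costs to be defined for all
$t\ge0$, since a finite list can be continued by repeating its last member.

\head{Assumption 1} Each $y\in\mathbb R^p$ is the output of some equilibrium.

\head{Assumption 2} The costs split as $L_t(u,y)=f^u_t(u)+f^y_t(y)$. For
$\xi\in\{u,y\}$, each $f^\xi_t$ is $\alpha_\xi$-strongly convex,
$l_\xi$-smooth, and $L_\xi$-Lipschitz.

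\smallskip
Let $\eta_t$ and $\theta_t$ be the minimizers of $f^u_t$ and $f^y_t$, and
write $z_t=(u_t,y_t)$ and $\zeta_t=(\eta_t,\theta_t)$.

\head{Assumption 3} Every $\zeta_t$ is an equilibrium.

\smallskip
\textit{Remark 1:} A strongly convex function is not globally Lipschitz. As in
\cite[Remark 2]{NM21}, the Lipschitz condition is meant on a set containing
the points at which it is used. We use it once, to compare $L_t(z_t)$ with
$L_t(\zeta_t)$, and Corollary~1 does without it.

\section{ALGORITHM}\label{sec:alg}

Fix a prediction horizon $\mu\ge1$ and a weighting matrix $Q$. Put
$\tilde\mu=n+\mu+1$, $U=H_{\tilde\mu+n}(u^d)$, $Y=H_{\tilde\mu+n}(y^d)$, and
\begin{align*}
H_\alpha&=\col(U,\,Y^{1:n}),\\
H_\beta&=\col(U^{1:n},\,U^{\tilde\mu:\tilde\mu+n},\,Y^{1:n},\,
Y^{\tilde\mu:\tilde\mu+n-1}).
\end{align*}
With $H=\col(H_{n+1}(u^d),H_{n+1}(y^d))$, define also
\[
\begin{bmatrix}S_u&S_y\end{bmatrix}=(HH^\dagger-I)
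\begin{bmatrix}1_{n+1}\otimes I_m&0\\0&1_{n+1}\otimes I_p\end{bmatrix}.
\]

\head{Algorithm 1} (\cite{NM21}) At time $t$, determine $v_t$, $\omega_t$,
$\alpha_t$, $\hat y^\mu_t$, $y^s_t$, $u^s_t$, $\beta_t$, $\hat u_t$, and
$u_t$, in this order, from
\begin{align}
v_t&=v_{t-1}-\gamma_u\nabla f^u_{t-1}(v_{t-1}),\label{eq:v}\\
H_\alpha\omega_t&=\col(0_{mn},\,1_{\tilde\mu}\otimes v_t,\,0_{pn}),
\label{eq:omega}\\
H_\alpha\alpha_t&=\col\big(u_{[t-n,t-1]},\ \sigma\hat u_{t-1},\nonumber\\
&\qquad 1_{n+1}\otimes(u^s_{t-1}-v_{t-1}),\ y_{[t-n,t-1]}\big),
\label{eq:alpha}\\
\hat y^\mu_t&=Y^{\tilde\mu}(\alpha_t+\omega_t),\label{eq:yhat}\\
y^s_t&=\hat y^\mu_t-\gamma_y\nabla f^y_{t-1}(\hat y^\mu_t),\label{eq:ys}\\
u^s_t&=(I_m-S_u^\dagger S_u)v_t-S_u^\dagger S_yy^s_t,\label{eq:us}\\
\beta_t&\in\arg\min\nolimits_\beta\{\norm{Q\beta}:H_\beta\beta=g_t\},
\label{eq:beta}\\
\hat u_t&=\col(\sigma\hat u_{t-1},\,u^s_{t-1}-v_{t-1})
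+U^{n+1:\tilde\mu}\beta_t,\label{eq:uhat}\\
u_t&=\hat u_{t,1}+v_t.\label{eq:u}
\end{align}
Here $\hat u_{t,1}$ is the first block of $\hat u_t\in\mathbb R^{m(\mu+1)}$,
and
\[
g_t=\begin{bmatrix}0_{mn}\\
1_{n+1}\otimes u^s_t-U^{\tilde\mu:\tilde\mu+n}(\alpha_t+\omega_t)\\
0_{pn}\\
1_n\otimes y^s_t-Y^{\tilde\mu:\tilde\mu+n-1}(\alpha_t+\omega_t)\end{bmatrix}.
\]

The algorithm starts at $t=0$ from the measurements $z_{-n},\dots,z_{-1}$. No
cost has been revealed at that time, so \eqref{eq:v} and \eqref{eq:ys} are
used for $t\ge1$ only. We allow arbitrary $v_{-1}$, $u^s_{-1}$,
$\hat u_{-1}$, $v_0$, and $y^s_0$, which includes the initialization of
\cite{NM21}. Any solutions of \eqref{eq:omega} and \eqref{eq:alpha} may be
chosen. As in \cite{NM21} and its proof, problem \eqref{eq:beta} is solved by
the weighted pseudoinverse \cite{Elden}, which also settles ties. Thus,
\begin{equation}
H_\beta\beta_t=g_t,\qquad\beta_t=\bar Qg_t,\label{eq:lin}
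\end{equation}
where $\bar Q=\big(I-(Q(I-H_\beta^\dagger H_\beta))^\dagger Q\big)
H_\beta^\dagger$. The form of the fixed matrix $\bar Q$ will play no role.

\head{Assumption 4} The recorded input $u^d$ is persistently exciting of order
$3n+\mu+1$.

\head{Assumption 5} The horizon $\mu$ is at least the controllability index,
i.e., any state can be steered to any other in $\mu$ steps.

\smallskip
We call $s_t=(v_t,y^s_t)$ the \emph{iterate} and $z^s_t=(u^s_t,y^s_t)$ the
\emph{target}. The vector $\alpha_t+\omega_t$ encodes a predicted trajectory,
and $\beta_t$ corrects it so that it arrives at the target after $\mu$ steps.
The next lemma says that this is well defined. Its content is known from
\cite[Section III]{NM21}; we reprove it to be self-contained.

\head{Lemma 1} Under Assumptions 1, 4, and 5, the following holds for any
value of $s_t$. The target $z^s_t$ is an equilibrium, and $z^s_t=s_t$ if $s_t$
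is an equilibrium. Moreover, \eqref{eq:omega}, \eqref{eq:alpha}, and
\eqref{eq:beta} are feasible.

\section{REGRET ANALYSIS}\label{sec:regret}

The dynamic regret is
$\mathcal R=\sum_{t=0}^T\big(L_t(u_t,y_t)-L_t(u^*_t,y^*_t)\big)$. The plant
and the Hankel matrices enter its analysis only through the following lemma.

\head{Lemma 2} Under Assumptions 1, 4, and 5, there is a constant $c$,
depending only on the plant, the data, $n$, $\mu$, and $Q$, such that for
every equilibrium $\zeta$,
\begin{align}
\norm{\hat y^\mu_t-y^s_{t-1}}&\le c\,\norm{v_t-v_{t-1}},&&t\ge1,
\label{eq:key1}\\
\norm{z_t-\zeta}&\le c\sum_{k=0}^{\mu}\norm{s_{t-k}-\zeta},&&t\ge\mu.
\label{eq:key2}
\end{align}

By \eqref{eq:key1}, the update \eqref{eq:ys} is ordinary online gradient
descent, perturbed by the motion of $v_t$. By \eqref{eq:key2}, the plant is
close to an equilibrium as soon as the last $\mu+1$ iterates are. Together,
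they give the main result of \cite{NM21}.

\head{Theorem 2} (\cite[Theorem 2]{NM21}) Suppose that Assumptions 1--5 hold
and that $0<\gamma_\xi\le2/(l_\xi+\alpha_\xi)$ for $\xi\in\{u,y\}$. Then there
are finite constants $C_\mu$, $C_u$, $C_y$, none of which depends on $T$, such
that the regret of Algorithm~1 satisfies
\[
\mathcal R\le C_\mu+C_u\sum_{t=1}^T\norm{\eta_t-\eta_{t-1}}
+C_y\sum_{t=1}^T\norm{\theta_t-\theta_{t-1}}.
\]

The sums in \cite{NM21} start at $t=0$. That version follows for every choice
of $\eta_{-1}$ and $\theta_{-1}$, since the added terms are nonnegative. Only
$C_\mu$ depends on the initialization and on the individual cost functions,
and it involves only the first $\mu$ of them.

Changing one norm in the proof removes the Lipschitz condition. The route
suggested for this purpose in \cite[Remark~2]{NM21}, which follows
\cite{NM20}, restricts the step sizes and the condition numbers further. No
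such restriction is needed.

\head{Corollary 1} Let the hypotheses of Theorem~2 hold, except for Lipschitz
continuity. Then
\[
\mathcal R\le C'_\mu+C'\sum_{t=1}^T\norm{\zeta_t-\zeta_{t-1}}^2
\]
with finite constants $C'_\mu$, $C'$ that do not depend on $T$.

\section{CONCLUSIONS}\label{sec:concl}

We derived the regret bound of \cite{NM21} from linearity and from one
qualitative property of the controller: it keeps its plan while the gradient
iterates are constant. Since Lemma~2 does not depend on how the iterates are
generated, it remains available if gradient descent is replaced by another
online method. The argument requires exact data, and we make no claim about
noisy Hankel matrices.

\section*{APPENDIX}

\subsection{Proof of Lemma 1}

The kernel of $HH^\dagger-I$ is the range of $H$. By Theorem~1, the equilibria
are therefore the solutions of $S_uu+S_yy=0$. Choose an equilibrium
$(\bar u,y^s_t)$ by Assumption~1. Then \eqref{eq:us} reads
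$u^s_t=v_t-S_u^\dagger S_u(v_t-\bar u)$. Hence $S_uu^s_t=S_u\bar u$, and
$z^s_t$ is an equilibrium. If $s_t$ is an equilibrium, the choice $\bar u=v_t$
gives $u^s_t=v_t$.

Equations \eqref{eq:omega} and \eqref{eq:alpha} each prescribe a trajectory of
length $n$ followed by inputs only, so they are solvable by Theorem~1. For
\eqref{eq:beta}, continue $z_{t-n},\dots,z_{t-1}$ by steering in $\mu$ steps
to a state that generates $n+1$ copies of $z^s_t$, and append these copies. By
Theorem~1, the result equals $\col(U,Y)\nu$ for some $\nu$, and
$H_\beta(\nu-\alpha_t-\omega_t)=g_t$. \eop

\subsection{Proof of Lemma 2}

\subsubsection*{Part 1 (Reduction to Constant Iterates)}
Delete the gradient steps \eqref{eq:v} and \eqref{eq:ys}. Call a collection of
sequences a \emph{run} if it satisfies \eqref{eq:sys} for $t\ge-n$ and
\eqref{eq:omega}--\eqref{eq:yhat}, \eqref{eq:us},
\eqref{eq:uhat}--\eqref{eq:lin} for $t\ge0$, with any initial values. The
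closed loop is a run. The equations are linear and homogeneous with constant
coefficients. Thus, the runs form a vector space, and advancing all signals of
a run by one time step gives another run. In Part~2, we show that every run
has two properties.
\begin{itemize}
\item[(a)] If $v_1=v_0$, then $\hat y^\mu_1=y^s_0$.
\item[(b)] If $s_0=\dots=s_\mu=\zeta$ is an equilibrium, then $z_\mu=\zeta$.
\end{itemize}

These imply the lemma. Indeed, let $\Phi$ and $\Psi$ be linear maps from a
vector space into Euclidean spaces, with $\ker\Phi\subseteq\ker\Psi$. Then
$\Phi w\mapsto\Psi w$ is a well-defined linear map on the finite-dimensional
range of $\Phi$, so $\norm{\Psi w}\le c\norm{\Phi w}$ for some $c$ and all
$w$. By (a), this applies to
\[
\Phi w=v_1-v_0,\qquad\Psi w=\hat y^\mu_1-y^s_0
\]
on the space of runs. By (b), it applies to
\[
\Phi w=\col(s_0-\zeta,\dots,s_\mu-\zeta),\qquad\Psi w=z_\mu-\zeta
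\]
on the space of pairs consisting of a run and an equilibrium $\zeta$. With the
larger of the two constants, we obtain \eqref{eq:key1} at $t=1$ and
\eqref{eq:key2} at $t=\mu$ for all runs. Advancing the run gives both
inequalities at all later times.

\subsubsection*{Part 2 (Constant Iterates)}
Define the \emph{prediction} and the \emph{plan} at time $t$ as the
trajectories
\[
\col(U,Y)(\alpha_t+\omega_t)\quad\text{and}\quad
\col(U,Y)(\alpha_t+\omega_t+\beta_t),
\]
with samples indexed by $\tau\in\I{t-n,t+\mu+n}$. Denote the samples of the
plan by $z_{\tau|t}$. The equations of a run say the following for $t\ge0$.
\begin{itemize}
\item[(i)] By \eqref{eq:omega} and \eqref{eq:alpha}, the prediction equals
$z_\tau$ for $\tau<t$. Its remaining inputs are
$\sigma\hat u_{t-1}+1_\mu\otimes v_t$, followed by $n+1$ copies of
$u^s_{t-1}+v_t-v_{t-1}$.
\item[(ii)] By (i) and \eqref{eq:uhat}, the inputs of the plan on
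$\I{t,t+\mu}$ are $\hat u_t+1_{\mu+1}\otimes v_t$.
\item[(iii)] We have $z_{\tau|t}=z_\tau$ for $\tau\le t$. For $\tau<t$, this
follows from (i) and the zero blocks of $g_t$. At $\tau=t$, the inputs agree
by (ii) and \eqref{eq:u}, and the outputs by (O).
\item[(iv)] We have $z_{\tau|t}=z^s_t$ for $\tau\ge t+\mu$. The constraint
$H_\beta\beta_t=g_t$ states this except for the last output, which follows
from (O) because $z^s_t$ is an equilibrium.
\end{itemize}

Let $t\ge1$ and $v_t=v_{t-1}$. Compare the prediction at time $t$ with the
plan at time $t-1$ on their common interval $\I{t-n,t+\mu+n-1}$. They have the
same first $n$ samples by (i) and (iii), and the same later inputs by (i),
(ii), and (iv). By (O), they coincide. In particular, by (iv), the prediction
equals $z^s_{t-1}$ on $\I{t+\mu,t+\mu+n-1}$. Its output at $t+\mu$ is
$\hat y^\mu_t$, which proves (a).

If even $s_t=s_{t-1}$, then $z^s_t=z^s_{t-1}$ by \eqref{eq:us}. The prediction
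then equals $z^s_t$ on $\I{t+\mu,t+\mu+n-1}$, and its last input is $u^s_t$ by
(i). This means $g_t=0$, and so $\beta_t=0$. Hence the plan at time $t$ is the
prediction, and it agrees with the plan at time $t-1$ on the common interval.
Under the hypothesis of (b), this holds for all $t\in\I{1,\mu}$. With (iii),
(iv), and Lemma~1, we conclude that
\[
z_\mu=z_{\mu|\mu}=z_{\mu|\mu-1}=\dots=z_{\mu|0}=z^s_0=\zeta,
\]
which proves (b). \eop

\subsection{Proof of Theorem 2}

We recall \cite[Theorem 2.1.15]{Nesterov}: if $f$ is $\alpha$-strongly convex
and $l$-smooth with minimizer $w^*$, and $0<\gamma\le2/(\alpha+l)$, then for
all $w$,
\[
\norm{w-\gamma\nabla f(w)-w^*}^2\le
\Big(1-\frac{2\gamma\alpha l}{\alpha+l}\Big)\norm{w-w^*}^2.
\]
Thus, there is $\kappa\in[0,1)$ such that each of the steps \eqref{eq:v} and
\eqref{eq:ys} multiplies the distance to the respective minimizer by at most
$\kappa$. For $t\ge0$, let
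\[
a_t=\norm{v_t-\eta_t},\quad b_t=\norm{y^s_t-\theta_t},\quad
e_t=\norm{z_t-\zeta_t}.
\]
Put $d_t=\norm{\eta_t-\eta_{t-1}}+\norm{\theta_t-\theta_{t-1}}$ for $t\ge1$,
as well as $d_0=a_0+b_0$ and $a_{-1}=b_{-1}=0$.

For $t\ge1$, we have $\norm{v_t-\eta_{t-1}}\le\kappa a_{t-1}$ and therefore
$\norm{v_t-v_{t-1}}\le2a_{t-1}$. By \eqref{eq:key1},
\[
\norm{y^s_t-\theta_{t-1}}\le\kappa\norm{\hat y^\mu_t-\theta_{t-1}}
\le\kappa(b_{t-1}+2c\,a_{t-1}).
\]
The triangle inequality now gives
\begin{align}
a_t&\le\kappa a_{t-1}+d_t,\label{eq:a}\\
b_t&\le\kappa b_{t-1}+2c\,a_{t-1}+d_t,\label{eq:b}
\end{align}
and both hold trivially for $t=0$. For $t\ge\mu$, Assumption~3 allows us to
take $\zeta=\zeta_t$ in \eqref{eq:key2}. Since
$\norm{s_{t-k}-\zeta_t}\le a_{t-k}+b_{t-k}+\sum_{j=0}^{k-1}d_{t-j}$, we get
\begin{equation}
e_t\le c\sum_{k=0}^{\mu}\big(a_{t-k}+b_{t-k}+\mu\,d_{t-k}\big).\label{eq:e}
\end{equation}

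For a nonnegative sequence $w$, write $|w|=\sum_{t=0}^Tw_t$. Let
$\bar e_t=e_t$ for $t\ge\mu$ and $\bar e_t=0$ otherwise. Summing \eqref{eq:a}
and \eqref{eq:b} yields $(1-\kappa)|a|\le|d|$ and
$(1-\kappa)|b|\le2c|a|+|d|$. Summing \eqref{eq:e} then yields
\begin{equation}
|\bar e|\le c(\mu+1)\big(|a|+|b|+\mu|d|\big)\le K|d|,\label{eq:sum}
\end{equation}
where
\[
K=c(\mu+1)\Big(\frac{2}{1-\kappa}+\frac{2c}{(1-\kappa)^2}+\mu\Big).
\]
Finally, $\zeta_t$ minimizes $L_t$, so that
\begin{equation}
\mathcal R\le\sum_{t=0}^T\big(L_t(z_t)-L_t(\zeta_t)\big).\label{eq:R}
\end{equation}
Each summand is at most $(L_u+L_y)e_t$. By \eqref{eq:sum}, the theorem holds
with $C_u=C_y=(L_u+L_y)K$ and
$C_\mu=(L_u+L_y)\big(Kd_0+\sum_{t=0}^{\mu-1}e_t\big)$. \eop

\subsection{Proof of Corollary 1}

Inequalities \eqref{eq:a}--\eqref{eq:e} and \eqref{eq:R} do not use Lipschitz
continuity. The passage to \eqref{eq:sum} only requires that $|\cdot|$ be a
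monotone norm which does not increase when a sequence is delayed and padded
with zeros. Hence \eqref{eq:sum} also holds for
$|w|=(\sum_{t=0}^Tw_t^2)^{1/2}$. With $l=\max\{l_u,l_y\}$, smoothness and
$\nabla L_t(\zeta_t)=0$ bound each summand in \eqref{eq:R} by
$\frac l2e_t^2$. Thus,
\[
\mathcal R\le\frac l2\sum_{t=0}^{\mu-1}e_t^2+\frac{lK^2}2\sum_{t=0}^Td_t^2,
\]
and $d_t^2\le2\norm{\zeta_t-\zeta_{t-1}}^2$ for $t\ge1$. \eop

\end{document}
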